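\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bfo}{\mathbf{1}}
\newcommand{\cH}{\mathbf{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hZ}{\widehat{\mathcal{Z}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sn}{\operatorname{sn}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On Constant Zero-sum Games with Hidden Strategies\\
as Representations of Polynomial Replicator Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

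\begin{abstract}
Yin, Chen and Sinopoli proved that every polynomial replicator dynamics is induced by a skew-symmetric payoff matrix that depends on the state. We show that this dependence can be traded for hidden strategies. Given polynomial replicator dynamics with $n$ strategies and $\varepsilon\in(0,1)$, we split the strategies into finitely many variants and construct a \emph{constant} zero-sum game between the variants. For every trajectory $x(t)$, a suitable initial state of this game yields the aggregate frequencies $(1-\varepsilon)x(t)+\varepsilon\bfo/n$, exactly and for all real~$t$. For fixed $n$ and $\varepsilon$, and growth rates of degree $d+1$, the game has $O(d^{n-1})$ strategies and rank at most $4n+4$. We also prove three limits on such representations. The value $\varepsilon=0$ is impossible already for $3$-by-$3$ matrix games. The suitable initial states form a null set unless the given dynamics already come from a constant zero-sum game. Finally, for almost all dynamics, the order $d^{n-1}$ is optimal among games of bounded rank.
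\end{abstract}

\noindent\textbf{Keywords:} Replicator Dynamics; Zero-sum Games; Hidden Strategies; Lower Bounds

\section{Introduction}

Replicator dynamics describe a population in which the frequency of each strategy grows at a rate equal to its excess payoff. With $n\geq2$ strategies, they read
\begin{equation}\label{eq:rep}
\dot x=\diag(x)\,g(x),\qquad x\in\Delta^{n-1},
\end{equation}
where $x^\top g(x)=0$ on the simplex $\Delta^{n-1}$. Throughout the paper, $g$ is a polynomial map. Yin, Chen and Sinopoli~\cite{YCS} asked what an observer of $x(t)$ can learn about the game being played. They proved that if $g$ has degree $d+1$, then $g(x)=A(x)x$ on the simplex for a skew-symmetric polynomial matrix $A(x)$ of degree at most~$d$. Hence the observer can never rule out a zero-sum game with state-dependent payoffs.

The strongest conceivable form of this theorem would have degree zero. It would explain the observations by an ordinary symmetric zero-sum game, whose dynamics are
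\begin{equation}\label{eq:zs}
\dot y=\diag(y)\,\Omega y,\qquad y\in\Delta^{N-1},\qquad \Omega=-\Omega^\top\in\R^{N\times N}.
\end{equation}
With $y=x$, this fails for reasons of degree. However, an observer of aggregate data may be unable to tell all strategies apart, so that each observed strategy consists of several hidden variants. We therefore ask whether~\eqref{eq:rep} can be recovered from~\eqref{eq:zs} by adding up frequencies.

There are reasons to expect a negative answer. If~\eqref{eq:zs} has an interior equilibrium, then it conserves a relative entropy and a volume, and almost all of its orbits are recurrent. System~\eqref{eq:rep}, in contrast, may have sinks and attracting cycles. Nevertheless, we show that the answer is positive once an arbitrarily small uniform background is mixed into the observed frequencies (Theorem~\ref{thm:main}). The representation is exact, holds for all time, and involves no change of time scale. It requires a specially chosen hidden initial state. We then prove that in general neither the background nor the special choice can be avoided, and that the number of variants has the optimal order in $d$ among games of bounded rank (Theorem~\ref{thm:lower}).

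\paragraph{Literature review.}
The basic theory of~\eqref{eq:zs} is due to Akin and Losert~\cite{AL}; see~\cite{BP} for recurrence and~\cite{YCS4} for the periodicity of coexistent systems with four strategies. Larger systems of this type can be non-integrable~\cite{DFO}.

The closest results on simulating prescribed dynamics are the following. Brenig and Goriely~\cite{BG} reduce polynomial systems on the positive orthant to Lotka--Volterra form by taking monomials as new variables. Andrade, Frongillo and Piliouras~\cite{AFP1,AFP2} use this reduction to embed such systems in matrix games, and so to approximate general flows on finite time intervals. Their payoff matrices are not required to be skew-symmetric, and the state is recovered by a nonlinear map. Tao~\cite{Tao} characterizes the compact nonsingular flows that embed in potential wells; they include the product of any compact flow with a periodic clock. There, the potential may be any smooth function. Torres de Lizaur~\cite{TdL} embeds polynomial flows on spheres and tori in norm-preserving quadratic systems, which need not have Lotka--Volterra form. We know of no earlier exact representation of general polynomial replicator dynamics by finite constant zero-sum games.

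We borrow three devices. The use of a clock and of conjugate variables follows~\cite[Propositions~1.1 and~1.8]{Tao}. The passage from a Hamiltonian that is a sum of monomials to a Lotka--Volterra system comes from~\cite{BG,HF}. The integration of Rock--Paper--Scissors (RPS) by elliptic functions is classical. The difficulty particular to~\eqref{eq:zs} is that every coefficient of the Hamiltonian must be \emph{positive}, because its terms become frequencies. Our contribution is to achieve this by storing the state in phase differences of RPS cycles.

Section~\ref{sec:results} gives an example, the two theorems and an outline of the construction. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} lists what remains open.

\paragraph{Notation.}
We write $\bfo$ for a vector of ones, $\cH:=\{x\in\R^n\mid\bfo^\top x=1\}$, and $\inte\Delta^{n-1}$ for the set of positive vectors in $\cH$. Solutions of~\eqref{eq:rep} and~\eqref{eq:zs} are defined and real analytic on all of~$\R$, and each of their entries is either always positive or always zero. A \emph{monomial} may have negative integer exponents, and a \emph{Laurent polynomial} is a finite real linear combination of monomials. It \emph{contains} the monomials whose coefficients are nonzero. A \emph{posynomial} is a nonzero Laurent polynomial with nonnegative coefficients. A \emph{real algebraic set} is the set of common real zeros of finitely many polynomials.

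\section{Motivating Example and Main Results}\label{sec:results}

\subsection{Motivating Example}

Partition the $N$ strategies of~\eqref{eq:zs} into nonempty classes $\mathcal I_1,\ldots,\mathcal I_n$. The associated \emph{aggregation matrix} $\Pi\in\{0,1\}^{n\times N}$ is defined by $(\Pi y)_i=\sum_{k\in\mathcal I_i}y_k$. Along an interior solution, the aggregate $\xi:=\Pi y$ obeys
\[
\dot\xi=\diag(\xi)A\xi,\qquad\text{where}\quad
A_{ij}:=\sum_{k\in\mathcal I_i}\sum_{l\in\mathcal I_j}\frac{y_k}{\xi_i}\,\Omega_{kl}\,\frac{y_l}{\xi_j}.
\]
The matrix $A$ is skew-symmetric and changes with the composition of the classes. Hidden variants are thus one mechanism that produces varying zero-sum payoffs like those of~\cite{YCS}. The next example indicates what this mechanism would have to reproduce.

\begin{example}\label{ex:rps}
Consider the RPS game in which the winner gains $a>0$ and the loser pays $b>0$:
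\begin{equation}\label{eq:rps}
H=\begin{bmatrix}0&a&-b\\-b&0&a\\a&-b&0\end{bmatrix},\qquad g(x)=Hx-(x^\top Hx)\bfo .
\end{equation}
By~\cite{YCS}, these dynamics are induced by an affine skew-symmetric matrix. If $b>a$, then along every nonconstant interior solution each frequency comes arbitrarily close to zero, and the time average of the state has no limit~\cite{ML,Gau}; see Lemma~\ref{lem:rps} in the Appendix. We will see that such a solution is never the aggregate of a constant zero-sum game. Yet it becomes one after an arbitrarily small contraction toward the center of the simplex.\hfill$\square$
\end{example}

\subsection{Main Results}

Let $\varepsilon\in[0,1)$. We call a pair $(\Omega,\Pi)$ an \emph{$\varepsilon$-representation} of $g$ if, for every solution $x$ of~\eqref{eq:rep}, there is a solution $y$ of~\eqref{eq:zs} such that
\begin{equation}\label{eq:agg}
\Pi y(t)=(1-\varepsilon)\,x(t)+\frac{\varepsilon}{n}\bfo,\qquad\text{for all }t\in\R.
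\end{equation}
In this case, $\Pi y(t)$ stays within $\varepsilon$ of $x(t)$ in each entry. Moreover, $x(t)$ is the image of $y(t)$ under the fixed linear map $(1-\varepsilon)^{-1}(\Pi-\frac{\varepsilon}{n}\bfo\bfo^\top)$.

\begin{theorem}\label{thm:main}
For every $n\geq2$ and $\varepsilon\in(0,1)$, there is a constant $C=C(n,\varepsilon)$ with the following property. Let $d\geq0$, and let $g:\R^n\to\R^n$ be a polynomial map of degree at most $d+1$ with $x^\top g(x)=0$ on $\Delta^{n-1}$. Then $g$ has an $\varepsilon$-representation with
\[
N\leq C\binom{n+d}{n-1}\qquad\text{and}\qquad\rank\Omega\leq4n+4.
\]
The solutions $y$ in~\eqref{eq:agg} can all be chosen in one compact subset of $\inte\Delta^{N-1}$, and $\Omega y^*=0$ for some $y^*\in\inte\Delta^{N-1}$.
\end{theorem}

To state the lower bounds, let $\mathbf G_d$ be the vector space of the maps $g$ in Theorem~\ref{thm:main}, where two maps are identified if they agree on $\cH$. Each element has a unique representative that is homogeneous of degree $d+1$, and this representative satisfies $x^\top g(x)=0$ on $\R^n$. Every form of degree $d+2$ can be written as $x^\top p(x)$, with $p$ homogeneous of degree $d+1$. Hence, as computed in~\cite{YCS},
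\[
D:=\dim\mathbf G_d=n\binom{n+d}{d+1}-\binom{n+d+1}{d+2}=\frac{(n-1)(d+1)}{d+2}\binom{n+d}{n-1}.
\]

\begin{theorem}\label{thm:lower}
The following three items hold:
\begin{enumerate}
\item Let $g$ be given by~\eqref{eq:rps} with $a\neq b$, and let $x$ be a nonconstant interior solution of~\eqref{eq:rep}. For no $N$, $\Omega$ and $\Pi$ does a solution of~\eqref{eq:zs} satisfy $\Pi y(t)=x(t)$ on a nonempty open interval. In particular, $g$ has no $0$-representation.
\item Suppose that $g\in\mathbf G_d$ is not of the form $Ax$ with $A$ constant and skew-symmetric. Fix any $\Omega$, $\Pi$ and $\varepsilon\in[0,1)$. Then the states $y(0)$ for which~\eqref{eq:agg} holds with some solution $x$ of~\eqref{eq:rep} form a Lebesgue null set in $\Delta^{N-1}$.
\item For almost every $g\in\mathbf G_d$, every $\varepsilon$-representation of $g$, with any $\varepsilon\in[0,1)$, satisfies
\[
N(1+\rank\Omega)\geq D\qquad\text{and}\qquad N(N+1)\geq2D.
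\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:tight}
Fix $n$ and $\varepsilon>0$, and let $d$ grow. For almost every $g\in\mathbf G_d$, the two theorems show that the least value of $N(1+\rank\Omega)$ has order $d^{n-1}$. The same holds for the least $N$ among games of rank at most~$r$, for any fixed $r\geq4n+4$. With no restriction on the rank, we only locate the least $N$ between the orders $d^{(n-1)/2}$ and $d^{n-1}$.
\end{remark}

Time averages of interior replicator trajectories in a zero-sum game approach the set of equilibria~\cite{HSV}. For fictitious play, Moon~\cite{Moon} has shown that convergence to this set need not be convergence to a point. Theorem~\ref{thm:main} yields the corresponding fact for~\eqref{eq:zs}.

\begin{corollary}
There is a constant zero-sum game with an interior equilibrium and a solution $y$ of~\eqref{eq:zs}, bounded away from the boundary, such that $\frac1T\int_0^Ty(t)\,dt$ has no limit as $T\to\infty$.
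\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to~\eqref{eq:rps} with $b>a$, and take a nonconstant interior solution $x$. If the time average of $y$ converged, then so would that of $x$ by~\eqref{eq:agg}, contrary to Lemma~\ref{lem:rps}.
\end{proof}

\noindent\textit{Sketch of the proof of Theorem~\ref{thm:main}:}
Let $\mathcal H$ be a posynomial and $J$ a constant skew-symmetric matrix. Along a positive solution of the Hamiltonian system
\begin{equation}\label{eq:ham}
\dot u=\diag(u)\,J\,\diag(u)\,\nabla\mathcal H(u)
\end{equation}
with $\mathcal H=1$, the terms of $\mathcal H$ evolve as the frequencies of a constant zero-sum game. We construct $\mathcal H$ in three steps.

First, we place several RPS populations on the same periodic orbit and encode the state in their phase differences. These differences do not change if all populations are accelerated by the same amount (Subsection~\ref{ssec:encode}).

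Second, we call a Laurent polynomial neutral if, on the encoding set, it generates only such a common acceleration. We prove that \emph{every} monomial is contained in a neutral posynomial (Subsection~\ref{ssec:absorb}).

Third, we write down terms that steer the phase differences as required. Some of them have negative coefficients. When the common speed is large, they are outweighed by the coefficients of a neutral posynomial (Subsection~\ref{ssec:assemble}). The speed is finite, and no averaging is involved.

\section{Proofs of the Main Results}\label{sec:proofs}

We carry out the construction for a larger class of systems. Fix a nonempty real algebraic set $V\subset[-1,1]^k$ and polynomial maps $f:\R^k\to\R^k$ and $\xi:\R^k\to\R^n$ with $\xi(V)\subset\inte\Delta^{n-1}$. We consider the solutions $s:\R\to V$ of
\begin{equation}\label{eq:general}
\dot s_j=f_j(s)\,h_j(\xi(s)),\qquad j=1,\ldots,k,
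\end{equation}
where $h_1,\ldots,h_k$ are homogeneous polynomials, possibly zero, of a common degree $m\geq0$. Constants may depend on $(V,f,\xi)$, but not on $m$ or on the $h_j$. We denote by
\[
M:=\binom{n+m-1}{n-1}
\]
the dimension of the space of forms of degree $m$ in $n$ variables.

\subsection{Encoding the State in Phase Differences}\label{ssec:encode}

Define
\[
R:=\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix},\qquad
E:=\{\zeta\in\R^3_{>0}\mid\zeta_1+\zeta_2+\zeta_3=14,\ \zeta_1\zeta_2\zeta_3=72\}.
\]
The numbers $14$ and $72$ are chosen only to simplify the formulas. We use variables $z=(z^0,\ldots,z^k)$, with $z^j\in\R^3$, and $v=(v_0,v_1,\ldots,v_n)$, and we set
\[
S_j:=\bfo^\top z^j,\qquad S:=S_0+\cdots+S_k,\qquad\sigma:=v_1+\cdots+v_n.
\]
From now on, $h_j$ stands for $h_j(v_1,\ldots,v_n)$, and $h_0:=0$. The goal of this subsection is the following result:

\begin{proposition}\label{prop:encode}
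There exist a nonempty compact set $\cZ\subset E^{k+1}$, posynomials $U,\Xi_1,\ldots,\Xi_n$ in $z$, and Laurent polynomials $\rho_j$ and $L_{ij}$ in $(z,v)$, for $0\leq i\leq n$ and $0\leq j\leq k$, which depend only on $(V,f,\xi)$ and have the following properties:
\begin{enumerate}
\item We have $\sigma=1$ on the compact set
\[
\hZ:=\{(z,v)\mid z\in\cZ,\ v_0=U(z),\ v_i=\Xi_i(z)/v_0\text{ for }1\leq i\leq n\}.
\]
\item For every $\omega\in\R$ and every solution $s:\R\to V$ of~\eqref{eq:general}, there is a curve $(z,v):\R\to\hZ$ such that $v_i=\xi_i(s)$ for $1\leq i\leq n$ and, for $0\leq j\leq k$ and $0\leq i\leq n$,
\begin{equation}\label{eq:lift}
\dot z^j=(\omega+\rho_jh_j)\diag(z^j)Rz^j,\qquad
\dot v_i=v_i\sum_{j=0}^k(\omega+\rho_jh_j)L_{ij}.
\end{equation}
\end{enumerate}
\end{proposition}

Two lemmas are needed. The vector field $\diag(\zeta)R\zeta$ conserves the sum and the product of the entries of $\zeta$. The set $E$ is a closed convex curve around the only positive equilibrium with sum $14$, namely $\frac{14}{3}\bfo$. Hence $E$ is a single periodic orbit. We parametrize it by the solution $\zeta(\theta)$ with $\zeta(0)=(2,6,6)$, and let
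\[
\phi(\theta):=\frac{36-\zeta_2(\theta)\zeta_3(\theta)}{27}.
\]

\begin{lemma}\label{lem:phase}
The function $\phi$ maps some open interval $I$ diffeomorphically onto $(0,1)$, and $\phi'\neq0$ wherever $0<\phi<1$. Moreover, there are rational functions $F$ and $G$, whose denominators have no zeros on $E\times E$, such that
\[
F(\zeta(\theta),\zeta(\tau))=\phi(\theta-\tau),\qquad G(\zeta(\theta),\zeta(\tau))=\phi'(\theta-\tau),\qquad\text{for all }\theta,\tau\in\R.
\]
\end{lemma}

\begin{proof}
Let $\eta:=\zeta_2\zeta_3$. Then $\eta'=\eta(\zeta_3-\zeta_2)$, so both $\phi$ and $\phi'$ are polynomials in $\zeta$. We also have
\[
(\zeta_3-\zeta_2)^2=(14-\zeta_1)^2-4\eta,\qquad(\zeta_3-\zeta_2)'=\zeta_1(14-\zeta_1)-2\eta,\qquad\zeta_1\eta=72.
\]
It follows that $\eta''=196\eta-1008-6\eta^2$. In terms of $\phi$, this reads
\[
\phi''=64-236\phi+162\phi^2,\qquad\phi(0)=\phi'(0)=0.
\]
Let $\sn$ be the Jacobi elliptic function with squared modulus $\kappa:=27/32$. Its range on $\R$ is $[-1,1]$, it vanishes at $0$, and it satisfies~\cite[Chapter~22]{WW}
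\[
(\sn')^2=(1-\sn^2)(1-\kappa\sn^2),\qquad
\sn(\alpha-\beta)=\frac{\sn(\alpha)\sn'(\beta)-\sn(\beta)\sn'(\alpha)}{1-\kappa\sn^2(\alpha)\sn^2(\beta)}.
\]
The first identity gives $(\sn^2)''=2-4(1+\kappa)\sn^2+6\kappa\sn^4$. By uniqueness of solutions, $\phi(\theta)=\sn^2(\sqrt{32}\,\theta)$. Thus $\phi$ has range $[0,1]$ and $(\phi')^2=128\,\phi(1-\phi)(1-\kappa\phi)$, which proves the first assertion.

Now write $\phi,\phi'$ for the values at $\theta$, and $\tilde\phi,\tilde\phi'$ for the values at $\tau$. Squaring the second identity gives
\[
\phi(\theta-\tau)=\frac{\phi(1-\tilde\phi)(1-\kappa\tilde\phi)+\tilde\phi(1-\phi)(1-\kappa\phi)-\phi'\tilde\phi'/64}{(1-\kappa\phi\tilde\phi)^2}.
\]
The right-hand side is a rational function $F$ of $(\zeta(\theta),\zeta(\tau))$, and its denominator is at least $(5/32)^2$ on $E\times E$. Let $G$ be the derivative of $F$, in its first argument, along $\diag(\zeta)R\zeta$.
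\end{proof}

We now define the decoding map $\hat s$ and the set $\cZ$ by
\[
\hat s_j(z):=4F(z^j,z^0)-2\quad(1\leq j\leq k),\qquad\cZ:=\{z\in E^{k+1}\mid\hat s(z)\in V\}.
\]
The set $\cZ$ is compact. It is nonempty because $\hat s(E^{k+1})=[-2,2]^k$. On $\cZ$ we have $F(z^j,z^0)\in[\frac14,\frac34]$ for $1\leq j\leq k$, so $G(z^j,z^0)\neq0$.

\begin{lemma}\label{lem:polya}
Every polynomial in $z$ that is positive on $\cZ$ agrees on $\cZ$ with a polynomial whose coefficients are nonnegative.
\end{lemma}

\begin{proof}
We use P\'olya's theorem~\cite[Theorem~56]{HLP}: if a homogeneous polynomial is positive at all nonzero nonnegative vectors, then its product with a sufficiently high power of the sum of the variables has nonnegative coefficients.

Let $P$ be the given polynomial, $c:=14(k+1)$, and $\Sigma:=\{z\geq0\mid S=c\}$. The denominators of $\hat s$ have no zeros on $E^{k+1}$, so $\cZ$ is cut out of $\Sigma$ by finitely many polynomial equations. Let $Y$ be the sum of the squares of these polynomials. Then $Y>0$ on the compact set $\Sigma\cap\{P\leq0\}$, and hence $P+\lambda Y>0$ on $\Sigma$ for large~$\lambda$. Homogenize $P+\lambda Y$ by multiplying its terms by powers of $S/c$, and then multiply the result by a high power of $S/c$. These operations do not change the values on $\cZ$, and P\'olya's theorem applies.
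\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:encode}]
The functions $\xi_i(\hat s(z))$ and $f_j(\hat s(z))/(4G(z^j,z^0))$, for $i,j\geq1$, are quotients of polynomials whose denominators have no zeros on $\cZ$. Taking the square of the product of these denominators, we can write, on $\cZ$,
\[
\xi_i(\hat s(z))=\frac{\Xi_i(z)}{U(z)},\qquad\frac{f_j(\hat s(z))}{4G(z^j,z^0)}=\frac{T_j(z)}{U(z)},
\]
where $U,\Xi_i,T_j$ are polynomials and $U>0$ on $\cZ$. Since $\xi(V)\subset\inte\Delta^{n-1}$, the $\Xi_i$ are positive on $\cZ$ and item~1 holds. By Lemma~\ref{lem:polya}, we may take $U$ and the $\Xi_i$ to have nonnegative coefficients. Let $X_j$ denote differentiation in $z^j$ along $\diag(z^j)Rz^j$, and set
\[
\rho_0:=0,\qquad\rho_j:=\frac{T_j}{v_0}\quad(j\geq1),\qquad
L_{0j}:=\frac{X_jU}{v_0},\qquad L_{ij}:=\frac{X_j\Xi_i}{v_0v_i}-L_{0j}\quad(i\geq1).
\]

Given $\omega$ and $s$, define $\psi_j(t)\in I$ by $4\phi(\psi_j(t))-2=s_j(t)$, and put
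\[
z^0(t):=\zeta(\omega t),\qquad z^j(t):=\zeta(\omega t+\psi_j(t))\quad(j\geq1).
\]
By Lemma~\ref{lem:phase}, $\hat s(z(t))=s(t)$, so $z(t)\in\cZ$. Let $v(t)$ be the vector with $(z(t),v(t))\in\hZ$. Then $v_i=\xi_i(s)$ for $i\geq1$, and
\[
\dot\psi_j=\frac{\dot s_j}{4G(z^j,z^0)}=\rho_jh_j.
\]
This is the first equation of~\eqref{eq:lift}. The second follows by differentiating $\log v_0=\log U(z)$ and $\log v_i=\log\Xi_i(z)-\log U(z)$.
\end{proof}

\subsection{The Absorption Technique}\label{ssec:absorb}

We say that a Laurent polynomial $P(z,v)$ is \emph{neutral}, with \emph{value} $c\in\R$ and \emph{speed} $\gamma\in\R$, if
\[
P=c\quad\text{and}\quad\nabla P=\gamma\nabla S\qquad\text{at every point of }\hZ.
\]
The gradient is taken with respect to all entries of $(z,v)$, regarded as independent variables. Constants and $S$ are neutral. By the product rule, linear combinations and products of neutral Laurent polynomials are neutral. This subsection is devoted to the following result:

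\begin{proposition}\label{prop:absorb}
For every finite set $\mathcal B$ of monomials in $(z,v)$, there is a constant $C_1$ with the following property. For every $m\geq0$, there is a posynomial $P_m$ with at most $C_1M$ terms such that:
\begin{enumerate}
\item $P_m$ contains every product of an element of $\mathcal B$ with a monomial of $\sigma^m$;
\item $\sigma P_m$ is neutral, with value $1$ and positive speed.
\end{enumerate}
\end{proposition}

Call a monomial \emph{absorbable} if it is contained in a neutral posynomial. The main step is the next lemma.

\begin{lemma}\label{lem:absorb}
Every monomial in $(z,v)$ is absorbable.
\end{lemma}

\begin{proof}
No cancellation occurs when posynomials are added or multiplied. Hence products of absorbable monomials are absorbable, and finitely many absorbable monomials are always contained in a single neutral posynomial.

We use the following rule. Suppose that a monomial $\mu$ agrees on $\hZ$ with a posynomial $W$ whose monomials are absorbable. Then $\mu$ and all monomials of $W^2/\mu$ are absorbable. To see this, choose a neutral posynomial $P$ such that $P-2W$ has nonnegative coefficients. The function $(\mu-W)^2/\mu$ and its gradient vanish on $\hZ$. Therefore
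\[
P+\frac{(\mu-W)^2}{\mu}=(P-2W)+\mu+\frac{W^2}{\mu}
\]
is a neutral posynomial, and it contains the stated monomials.

\smallskip\noindent\textit{Step 1: Monomials in $z$.}
The monomial $1$ and the entries of $z$ are contained in $1+S$. The rule, with $\mu=z^j_1z^j_2z^j_3$ and $W=72$, shows that $1/(z^j_1z^j_2z^j_3)$ is absorbable. Every monomial in $z$ is a product of these.

\smallskip\noindent\textit{Step 2: Monomials in $(z,v_0)$.}
Apply the rule with $\mu=v_0$ and $W=U$. It shows that $v_0$ and $\mu'/v_0$ are absorbable, for some monomial $\mu'$ in $z$. By Step~1, $1/\mu'$ is absorbable, and hence so is $1/v_0$.

\smallskip\noindent\textit{Step 3: Monomials in $(z,v)$.}
For $i\geq1$, apply the rule with $\mu=v_i$ and $W=\Xi_i/v_0$. Using Step~2 in place of Step~1, we find in the same way that $v_i$ and $1/v_i$ are absorbable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:absorb}]
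By Lemma~\ref{lem:absorb}, some neutral posynomial $B$ contains $v_1,\ldots,v_n$ and all elements of $\mathcal B$. After adding a large multiple of $S$ and rescaling, we may assume that $B$ has value~$1$ and speed $\gamma_0>0$. Choose a positive integer $q$ so large that $B-\frac2q\sigma$ has nonnegative coefficients. Then
\[
Q:=\Bigl(B+\frac2q(1-\sigma)\Bigr)^q
\]
is a posynomial. Since $\sigma=1$ on $\hZ$, we have $Q=1$ and $\nabla Q=q\gamma_0\nabla S-2\nabla\sigma$ there. Define
\[
P_m:=\frac{(m+1)Q+\sigma^mB}{m+2}.
\]
Item~1 is immediate. Neither $B$ nor $Q$ depends on $m$, and $\sigma^m$ has $M$ terms, which gives the bound on the number of terms. On $\hZ$, we have $P_m=1$ and
\[
\nabla P_m=\gamma\nabla S-\nabla\sigma,\qquad\text{where}\quad\gamma:=\frac{(m+1)q+1}{m+2}\,\gamma_0>0.
\]
Consequently $\sigma P_m=1$ and $\nabla(\sigma P_m)=\gamma\nabla S$ on $\hZ$, which is item~2.
\end{proof}

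\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:assemble}

Combining the two preceding propositions gives a game for~\eqref{eq:general}.

\begin{proposition}\label{prop:game}
There is a constant $C=C(V,f,\xi)$ with the following property. For all $m$ and $h_1,\ldots,h_k$, there exist a pair $(\Omega,\Pi)$, with $N\leq CM$ and $\rank\Omega\leq2k+2n+4$, and a compact set $K\subset\inte\Delta^{N-1}$, such that every solution $s:\R\to V$ of~\eqref{eq:general} satisfies $\xi(s(t))=\Pi y(t)$ for some solution $y:\R\to K$ of~\eqref{eq:zs}.
\end{proposition}

\begin{proof}
\textit{Step 1: The Hamiltonian.}
Let $\mathcal B$ consist of all monomials contained in the Laurent polynomials $\rho_j(S_j-14)$, $L_{ij}$ and $\rho_jL_{ij}$. This set depends only on $(V,f,\xi)$. Take $P_m$ from Proposition~\ref{prop:absorb}, and let $\gamma>0$ be the speed of $\sigma P_m$. Every monomial of $h_j$ is a monomial of $\sigma^m$, so $P_m$ contains every monomial of $\rho_jh_j(S_j-14)$. We can therefore fix $\omega>0$ so large that
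\[
P':=P_m+\frac{\gamma}{\omega}\sum_{j=0}^k\rho_jh_j\,(S_j-14)
\]
is a posynomial with the same monomials as $P_m$. For $0\leq i\leq n$, expand
\[
\Gamma_i:=\sum_{j=0}^k(\omega\sigma^m+\rho_jh_j)L_{ij}=\sum_\mu c_{i\mu}\,\mu,\qquad c_{i\mu}\neq0.
\]
Each monomial $\mu$ in this sum is contained in $P_m$, and hence in $P'$. Introduce new variables $w=(w_0,\ldots,w_n)$, and fix $\lambda>0$ so large that
\[
P:=P'+\frac1\lambda\sum_{i=0}^n\sum_\mu|c_{i\mu}|\,\mu\,\bigl(w_i^{\sgn c_{i\mu}}-1\bigr)
\]
is a posynomial in $u:=(z,v,w)$. It has at most $(n+2)C_1M$ terms. We set $\mathcal H:=\sigma P$.

\smallskip\noindent\textit{Step 2: The equations of motion.}
On $\hZ\times\{\bfo\}$, the factors $S_j-14$ and $w_i^{\pm1}-1$ vanish, and $\sigma=P=1$. Since $\sigma P_m$ is neutral with speed $\gamma$, the product rule gives, on this set,
\[
\nabla_{z^j}\mathcal H=\frac\gamma\omega(\omega+\rho_jh_j)\bfo,\qquad
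\nabla_v\mathcal H=0,\qquad
\frac{\partial\mathcal H}{\partial w_i}=\frac{\Gamma_i}{\lambda}.
\]
Let $J$ be the block diagonal, skew-symmetric matrix
\[
J:=\diag\left(\frac\omega\gamma R,\ \ldots,\ \frac\omega\gamma R,\ \lambda\begin{bmatrix}0&I_{n+1}\\-I_{n+1}&0\end{bmatrix}\right),
\]
with one copy of $R$ for each $z^j$. Its rank is $2(k+1)+2(n+1)$. On $\hZ\times\{\bfo\}$, equation~\eqref{eq:ham} reads
\[
\dot z^j=(\omega+\rho_jh_j)\diag(z^j)Rz^j,\qquad\dot v_i=v_i\Gamma_i,\qquad\dot w=0.
\]
Because $\sigma=1$, the first two equations coincide with~\eqref{eq:lift}. Thus, if $(z(t),v(t))$ is the curve that Proposition~\ref{prop:encode} assigns to $\omega$ and $s$, then $u(t):=(z(t),v(t),\bfo)$ solves~\eqref{eq:ham}.

\smallskip\noindent\textit{Step 3: The game.}
Write $P=\sum_lp_lu^{\beta_l}$ with $p_l>0$. The hidden strategies are the pairs $(i,l)$ with $1\leq i\leq n$, and $(i,l)$ belongs to the class $\mathcal I_i$. Their number is $N\leq n(n+2)C_1M$. Define
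\[
y_{il}(u):=p_l\,v_i\,u^{\beta_l}.
\]
Let $\Lambda$ be the matrix whose column $(i,l)$ is the exponent vector of $v_iu^{\beta_l}$, and put
\[
\Omega:=\Lambda^\top J\Lambda.
\]
This matrix is constant and skew-symmetric, and $\rank\Omega\leq\rank J$. Since $\mathcal H=\sum_{i,l}y_{il}$, we have $\diag(u)\nabla\mathcal H=\Lambda y$. Along $u(t)$, with logarithms taken entrywise,
\[
\frac{d}{dt}\log y=\Lambda^\top\frac{d}{dt}\log u=\Lambda^\top J\Lambda y=\Omega y.
\]
On $\hZ\times\{\bfo\}$, all $y_{il}$ are positive, $\sum_ly_{il}=v_iP=v_i$, and $\sigma=1$. The image $K$ of this compact set under $u\mapsto y(u)$ therefore lies in $\inte\Delta^{N-1}$. We conclude that $y(u(t))$ is a solution of~\eqref{eq:zs} in $K$ whose aggregate is $\xi(s(t))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $k=n$, let $V$ be the unit sphere of $\R^n$, and set
\[
f_j(s):=\frac{s_j}{2},\qquad\xi_i(s):=(1-\varepsilon)s_i^2+\frac\varepsilon n.
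\]
These data depend only on $(n,\varepsilon)$, and $\xi(V)\subset\inte\Delta^{n-1}$ because $\varepsilon>0$. Let $h_j$ be the homogeneous polynomial of degree $m=d+1$ with
\[
h_j\Bigl((1-\varepsilon)x+\frac\varepsilon n\bfo\Bigr)=g_j(x),\qquad\text{for all }x\in\cH.
\]
Let $x$ solve~\eqref{eq:rep}. Each $x_j$ is always positive or always zero, so $s_j:=\sqrt{x_j}$ satisfies $\dot s_j=\frac12s_jg_j(x)$. Thus $s$ is a solution of~\eqref{eq:general} in $V$. Proposition~\ref{prop:game} now gives~\eqref{eq:agg}, the compact set $K$, and the two bounds, since $M=\binom{n+d}{n-1}$.

Finally, let $\bar y(T)$ be the average over $[0,T]$ of one solution in $K$. Then
\[
\Omega\bar y(T)=\frac{\log y(T)-\log y(0)}{T}\longrightarrow0.
\]
Any limit point $y^*$ of $\bar y(T)$ has positive entries and satisfies $\Omega y^*=0$.
\end{proof}

\noindent\textit{Further discussions.}
Proposition~\ref{prop:game} also identifies all signals that can be measured linearly in constant zero-sum games.

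\begin{corollary}
For a curve $c:\R\to\R^p$, the following are equivalent:
\begin{enumerate}
\item $c$ is the image under a linear map of a solution of~\eqref{eq:zs}, for some $N$ and $\Omega$;
\item $c$ is the image under a polynomial map $\chi$ of a solution of an autonomous polynomial differential equation, and this solution stays in a compact real algebraic set.
\end{enumerate}
\end{corollary}

\begin{proof}
Given item~1, the entrywise square root of $y$ solves a polynomial equation on the unit sphere, which gives item~2. Given item~2, rescale the variables so that the algebraic set $V$ lies in $[-1,1]^k$. Let $f$ be the vector field, $m:=0$, $h_j:=1$ and $n:=p+1$. Put $\xi_i:=\frac1n+\delta\chi_i$ for $i\leq p$ and $\xi_n:=1-\sum_{i\leq p}\xi_i$, where $\delta>0$ is so small that $\xi(V)\subset\inte\Delta^{n-1}$. Proposition~\ref{prop:game} yields $c_i=\delta^{-1}\bigl((\Pi y)_i-\frac1n\bfo^\top y\bigr)$.
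\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The first item rests on the Lyapunov function of Akin and Losert~\cite{AL}, which we use in the following form:

\begin{lemma}\label{lem:survive}
Every solution of~\eqref{eq:zs} has an entry $y_k$ with $\inf_{t\geq0}y_k(t)>0$.
\end{lemma}

\begin{proof}
After deleting the entries that vanish identically, we may assume that $y$ is interior. By the minimax theorem, there is a probability vector $q$ with $\Omega q\leq0$. Then
\[
\frac{d}{dt}\,q^\top\log y=q^\top\Omega y=-y^\top\Omega q\geq0.
\]
All entries of $\log y$ are nonpositive, so $q_k\log y_k(t)\geq q^\top\log y(0)$ for $t\geq0$. Choose $k$ with $q_k>0$.
\end{proof}

\begin{proof}[Proof of item 1]
Suppose that $\Pi y=x$ on an open interval. By analyticity, the equality holds on $\R$. Reversing time replaces $(\Omega,H)$ by $(-\Omega,-H)$. After strategies $2$ and $3$ are exchanged, $-H$ is the matrix~\eqref{eq:rps} with $a$ and $b$ interchanged. We may therefore assume that $b>a$. Take $k$ from Lemma~\ref{lem:survive}, and let $\mathcal I_i$ be its class. Then $x_i\geq y_k$ is bounded away from zero for $t\geq0$, which contradicts Lemma~\ref{lem:rps}.
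\end{proof}

For the remaining items, define the affine map
\[
X(y):=\frac{1}{1-\varepsilon}\Bigl(\Pi y-\frac\varepsilon n\bfo\Bigr),
\]
so that~\eqref{eq:agg} becomes $x(t)=X(y(t))$.

\begin{proof}[Proof of item 2]
Differentiating~\eqref{eq:agg} at $t=0$ shows that $y(0)$ solves the polynomial equation
\[
\Pi\diag(y)\Omega y=(1-\varepsilon)\diag(X(y))\,g(X(y)).
\]
Suppose that the solution set of this equation has positive measure in $\Delta^{N-1}$. Then the equation holds on the whole hyperplane $\bfo^\top y=1$. Since the classes are nonempty, $X$ maps this hyperplane onto $\cH$ and has an affine right inverse. Substituting this inverse, we see that each $x_ig_i(x)$ has degree at most $2$ as a polynomial on $\cH$. As $x_i$ is nonconstant on $\cH$, each $g_i$ is affine there. Thus $g(x)=Ax$ on $\cH$ for a constant matrix $A$. The identity $x^\top Ax=0$ extends from $\cH$ to $\R^n$ by homogeneity and continuity, so $A$ is skew-symmetric. This contradicts the hypothesis.
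\end{proof}

\begin{proof}[Proof of item 3]
We show that almost every $g$ can be computed from any of its representations together with one hidden state, and then count parameters.

Represent $g\in\mathbf G_d$ by a homogeneous map of degree $d+1$. Let $\mu(x)\in\R^\ell$ list the monomials $x^\alpha$ with nonnegative exponents and degree $d+2$. Then $\diag(x)g(x)=C_g\,\mu(x)$, where the map $g\mapsto C_g\in\R^{n\times\ell}$ is linear and injective. Let $x$ be the solution of~\eqref{eq:rep} with $x(0)=\bfo/n$. Define matrices $W\in\R^{\ell\times\ell}$ and $Y\in\R^{n\times\ell}$ by their columns
\[
W_j:=\frac{d^j}{dt^j}\mu(x(t))\Big|_{t=0},\qquad Y_j:=\frac{d^{j+1}}{dt^{j+1}}x(t)\Big|_{t=0},\qquad j=0,\ldots,\ell-1.
\]
Differentiating~\eqref{eq:rep} gives $Y=C_gW$.

The determinant of $W$ is a polynomial function on $\mathbf G_d$. To see that it is nonzero, choose $c\in\R^n$ with rationally independent entries, and take the element of $\mathbf G_d$ that equals $c-(c^\top x)\bfo$ on $\cH$. For this element,
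\[
x(t)^\alpha=e^{t\,c^\top\alpha}\Bigl(\sum_{i=1}^ne^{tc_i}\Bigr)^{-(d+2)}.
\]
Multiplying $\ell$ functions by a common factor multiplies their Wronskian by the $\ell$th power of that factor. Hence $\det W$ is $n^{-(d+2)\ell}$ times the Vandermonde determinant of the distinct numbers $c^\top\alpha$. It follows that $\det W\neq0$ outside a null subset of $\mathbf G_d$.

Now fix $N$ and $\Pi$. Suppose that $\det W\neq0$ and that $(\Omega,\Pi)$ is an $\varepsilon$-representation of $g$. Then $x(t)=X(y(t))$ for some solution $y$ of~\eqref{eq:zs}. All derivatives of $y$ at $0$ are polynomials in $(\Omega,y(0))$. Thus $C_g=YW^{-1}$ is a rational function of $(\Omega,y(0),\varepsilon)$. Composing with a linear left inverse of $g\mapsto C_g$, we find that $g$ lies in the image of a rational map of these parameters into $\mathbf G_d$. For given $n$ and $d$, this map depends only on $N$ and $\Pi$.

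The pair $(y(0),\varepsilon)$ accounts for $N$ real parameters, and $\Omega$ for $N(N-1)/2$. Alternatively, a skew-symmetric matrix of rank $r$ can be written as $B_1B_2^\top-B_2B_1^\top$ with $B_1,B_2\in\R^{N\times(r/2)}$, which uses $Nr$ parameters. A rational map of fewer than $D$ parameters has a null image in $\mathbf G_d$. We discard these images for all triples $(N,\Pi,r)$ with $N(N+1)/2<D$ or $N(r+1)<D$. There are countably many such triples, and every remaining $g$ has the asserted property.
\end{proof}

\section{Conclusion and Outlook}\label{sec:conclusion}

With hidden strategies and an arbitrarily small uniform background, the skew-symmetric payoff matrix of~\cite{YCS} can be made constant. Consequently, aggregate data of finite precision from a polynomial replicator system cannot exclude a constant zero-sum game, however long the observation lasts. To exclude one, the observer needs further assumptions, for example on the number of variants or on their initial frequencies. Theorem~\ref{thm:lower} shows that the background cannot be removed in general, and that the hidden states giving an exact representation are exceptional unless the original dynamics are already those of a constant zero-sum game.

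Three questions remain open. First, the quadratic gap in Remark~\ref{rem:tight} is unresolved when the rank is unrestricted. Second, we have not estimated $C(n,\varepsilon)$, and we do not know whether the number of variants must diverge as $\varepsilon\to0$ for the game in Example~\ref{ex:rps}. Third, we have no characterization of the dynamics that admit a $0$-representation.

\appendix
\section{Rock--Paper--Scissors with an Attracting Boundary}

The following facts are classical~\cite{ML,Gau}. A proof is included to keep the paper self-contained.

\begin{lemma}\label{lem:rps}
Let $g$ be given by~\eqref{eq:rps} with $b>a>0$, and let $x$ be a nonconstant interior solution of~\eqref{eq:rep}. Then $\inf_{t\geq0}x_i(t)=0$ for $i=1,2,3$, and $\frac1T\int_0^Tx(t)\,dt$ has no limit as $T\to\infty$.
\end{lemma}

\begin{proof}
A direct computation gives
\[
\frac{d}{dt}\log(x_1x_2x_3)=\frac{a-b}{2}\sum_{i<j}(x_i-x_j)^2.
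\]
The product is nonincreasing, so the forward orbit stays away from its unique maximizer, the equilibrium $\bfo/3$. Hence the product decays exponentially.

Suppose that $x_1(t)\geq\delta>0$ for all $t\geq0$. The set of limit points of $x(t)$ as $t\to\infty$ is invariant in both time directions and lies in the part of the boundary where $x_1\geq\delta$. Inside the edge $x_3=0$, we have $\frac{d}{dt}\log(x_1/x_2)=ax_2+bx_1\geq a$. Inside the edge $x_2=0$, we have $\frac{d}{dt}\log(x_3/x_1)\geq a$. No complete orbit inside these edges stays in $\{x_1\geq\delta\}$, so $x(t)$ converges to the vertex $e_1$. But $g_3(e_1)=a>0$, so $x_3$ is eventually increasing, a contradiction. The other indices follow by cyclic symmetry.

Suppose next that the time average converges to $q$. Then
\[
\frac1T\log\frac{x_i(T)}{x_j(T)}\longrightarrow(Hq)_i-(Hq)_j.
\]
In particular, $(Hq)_i<(Hq)_j$ implies $x_i(T)\to0$, and so $q_i=0$. The entries of $Hq$ cannot all be equal, since otherwise $\frac1T\log(x_1x_2x_3)\to0$. Thus $q$ lies on the boundary. By cyclic symmetry, we may assume that $q_3=0$ and $q_1>0$. Then $(Hq)_1-(Hq)_2=aq_2+bq_1>0$, which forces $q=e_1$. Now $(Hq)_3=a>(Hq)_1$ forces $q_1=0$, a contradiction.
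\end{proof}

\end{document}
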